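# Last-Iterate Convergence in Zero-Sum Markov Games without Reachability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-play in an unknown episodic two-player zero-sum Markov game with bandit feedback. We require the Markov policies played in *every* episode to form an approximate equilibrium. To our knowledge, polynomial guarantees of this kind were available only for matrix games, or under assumptions that make all states easy to reach. We prove them for arbitrary dynamics. When the players see each other's actions, our algorithm has duality gap $\widetilde O(t^{-1/2})$ in episode $t$, for all $t$ simultaneously with high probability. When they share only states and rewards, the gap is $\widetilde O(t^{-1/4})$. The constants are polynomial in the horizon and in the numbers of states and actions. The first exponent is optimal. The second is optimal among algorithms driven by the shared observations. The results are statistical, and the algorithm is not computationally efficient.

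## 1 Introduction

Zero-sum Markov games are the basic model of competitive reinforcement learning. Optimistic self-play finds an approximate equilibrium of such a game from polynomially many episodes, whatever the dynamics (Bai and Jin, 2020; Liu et al., 2021).

These guarantees concern an average over episodes or a policy reported at the end. They allow the learner to deploy a highly exploitable policy arbitrarily late. A *last-iterate* guarantee forbids this, so all exploration must be carried out by policies that are already close to equilibrium.

For Markov games with bandit feedback, Cai et al. (2023) prove a last-iterate rate of $t^{-1/(9+\varepsilon)}$ when the game is irreducible. For general dynamics they obtain only an averaged notion, called path convergence. This leaves a basic question: *is a polynomial last-iterate rate possible when the players must actively explore the state space?* We know of no earlier answer, even with observed actions and unlimited computation.

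**Problem Setup (informal).** Two players repeatedly play an unknown game with horizon $H$, $S$ states, and $A$ and $B$ actions. In each episode they choose Markov policies and randomize independently. The duality gap of the pair played in episode $t$ should decay polynomially in $t$, with a polynomial constant.

The usual ways of exploring do not achieve this. Adding $\varepsilon$-uniform noise may reach a deep state with probability only $\varepsilon^{\Theta(H)}$. In a single-agent problem, one can mix a safe policy with an exploratory one and convert the mixture to a Markov policy with the same occupancy measure. In a game, this conversion depends on the opponent's policy, so it need not preserve safety against deviations.

Our contributions are the following.

1. With observed actions, we obtain a last-iterate gap of $\widetilde O(\mathrm{poly}(H,S,A,B)\,t^{-1/2})$ with no assumption on the dynamics (Sec. 3).
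2. With hidden actions, we obtain $\widetilde O(\mathrm{poly}(H,S,A,B)\,t^{-1/4})$, without messages or shared randomness (Sec. 4).
3. Both results follow from a covering lemma. It shows that an under-explored state, reached with probability $\pi$ by nearly optimal play, can be explored at effective rate $\pi^2/\mathrm{poly}$ by a Markov pair that the data already certify as safe.

**Related Work.** For matrix games with bandit feedback and hidden actions, Cai et al. (2023) give the rate $t^{-1/8}$, and Fiegel et al. (2025) study upper and lower bounds of order $t^{-1/4}$. With observed actions, Hait et al. (2026) obtain $t^{-1/2}$, and Zhang (2026a) obtains the optimal dependence on the number of actions.

For Markov games, the bandit-feedback last-iterate results of Wei et al. (2021), Cai et al. (2023) and Chen et al. (2023) rely on irreducibility conditions. Zhang (2026b) pursues faster rates in this line of work. That literature also aims for cheap, decentralized updates, which we do not provide. For a single agent, Liu et al. (2024) introduce the uniform last-iterate criterion used here and attain it in tabular MDPs.

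We use three existing techniques. Playing the most uncertain pair in a candidate set is the selection rule of Saha (2021) for dueling bandits and of Pacchiano, Saha and Lee (2021) for dueling RL. Their sets hold the policies not yet shown to be bad. Ours must hold pairs already shown to be good, and the main difficulty is to prove that it stays nonempty and informative. Equilibria between upper and lower value estimates are used by Bai and Jin (2020). Logarithmically perturbed equilibria go back to Harsanyi (1973), and the coverage inequality we draw from them is of the kind used by Agarwal et al. (2014).

## 2 Problem Setup

**Notation.** We write $m=A+B$ and $\iota_n=\log(8S^2AB(n+1)^2/\delta)$, where $\delta\in(0,1)$ is the failure probability. Actions are identified with point masses. Inequalities between vectors are coordinatewise. The notation $O(\cdot)$ hides absolute constants.

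**Game model.** The states form disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $S\ge H$ states in total. A terminal state follows layer $H$, and every value function is zero there.

In state $s$, the max-player picks $a\in[A]$ and the min-player picks $b\in[B]$. A reward in $[0,1]$ and a state of the next layer are then drawn from a fixed law. The mean reward is $r(s,a,b)$ and the next state has law $P(\cdot\mid s,a,b)$. Both $r$ and $P$ are unknown. We extend them bilinearly to mixed actions $(p,q)$ and write $PV(s,p,q)=\sum_{s'}P(s'\mid s,p,q)V(s')$. The minimax values are $V^*$ and $Q^*=r+PV^*$.

**Policies.** A *pair* $z=(\mu,\nu)$ specifies mixed actions $(\mu_s,\nu_s)$ at every state. Let $d^z(s)$ be the probability that $z$ visits $s$. For a family of functions $g_s(p,q)$, we write
$$g(z)=\sum_s d^z(s)\,g_s(\mu_s,\nu_s).$$

**Feedback.** Both players know the layers and the numbers $A,B$. Both see the states and the realized rewards. With *observed actions* they also see each other's actions. With *hidden actions* they do not.

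**Objective.** Let $V^{\mu,\nu}$ be the expected total reward from $s_1$, and define
$$\mathrm{Gap}(z)=\max_{\mu'}V^{\mu',\nu}-\min_{\nu'}V^{\mu,\nu'}.$$
Allowing history-dependent deviations does not change this quantity. We want to bound $\mathrm{Gap}(z_t)$ for all $t$, where $z_t$ is the pair executed in episode $t$.

**Remark 1.** Our $z_t$ is a deterministic function of the shared observations. Each player can therefore compute it alone and sample its own actions privately.

## 3 Last-Iterate Learning with Observed Actions

We first describe the confidence sets, and then the algorithm built on them.

### 3.1 Model Estimation

A *model* $G$ is a table of mean rewards in $[0,1]$ and transition laws on the given layers. For a cell $x=(s,a,b)$, define the distance $\varrho_x$ by
$$\varrho_x(G,G')^2=(r_G(x)-r_{G'}(x))^2+\sum_{s'}\Big(\sqrt{P_G(s'\mid x)}-\sqrt{P_{G'}(s'\mid x)}\Big)^2 .$$
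Let $\widehat G_{x,n}$ denote the empirical reward and transition law from the first $n$ visits to $x$. The confidence set $\mathcal K_t$ consists of the models $G$ with
$$\varrho_x(G,\widehat G_{x,n})^2\le 2S\iota_n/n$$
for every $x$ and every $n\ge1$ reached before episode $t$. These sets are compact and nested.

The *uncertainty* of mixed actions $(p,q)$ at $s$ is
$$c_{t,s}(p,q)=\sum_{a,b}p(a)q(b)\max_{G,G'\in\mathcal K_t}\varrho_{(s,a,b)}(G,G')^2\in[0,3]. \tag{1}$$
Thus $c_t(z)$ is the expected uncertainty of an episode. We write $c_t^G(z)$ and $\mathrm{Gap}_G(z)$ when these quantities are evaluated in a model $G$ instead of the true game.

**Lemma 1.** With probability at least $1-\delta$, for all $t$:

1. the true model belongs to $\mathcal K_t$;
2. $c^G_t(z)\le 20H^2c_t(z)$ for all pairs $z$ and all $G\in\mathcal K_t$;
3. $\sum_{i\le t}c_i(z_i)=O(S^2AB\,\iota_t^2)$.

The proof is in Appendix A.1.

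### 3.2 Algorithm and Analysis

The algorithm keeps a tolerance $\varepsilon_t$. Among the pairs that are safe in every plausible model, it plays the most uncertain one. It halves the tolerance when no safe pair is informative.

> **Algorithm 1: Certified self-play**
>
> Set $\varepsilon_1=42H^3$ and $C=2\cdot10^7H^6S^7m^2$. For $t=1,2,\dots$:
>
> 1. Set $\Pi_t=\{z:\ \mathrm{Gap}_G(z)\le 2m\varepsilon_t\text{ for all }G\in\mathcal K_t\}$.
> 2. Choose $(z_t,G_t)$ maximizing $c_t^G(z)$ over $\Pi_t\times\mathcal K_t$, breaking ties lexicographically.
> 3. If $c_t^{G_t}(z_t)<\varepsilon_t^2/C$, set $\varepsilon_{t+1}=\varepsilon_t/2$. Otherwise set $\varepsilon_{t+1}=\varepsilon_t$.
> 4. Play $z_t$ for one episode and update the confidence set.
>
> If $\mathcal K_t$ or $\Pi_t$ is ever empty, play uniformly from then on.

**Theorem 1.** With observed actions, with probability at least $1-\delta$, Algorithm 1 satisfies
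$$\mathrm{Gap}(z_t)=O\big(H^4S^{9/2}m^3\,\iota_t\;t^{-1/2}\big)\qquad\text{for all }t\ge1 .$$

**Remark 2.** The bound contains no hitting time, mixing time or condition number. We have not optimized the polynomial.

### 3.3 Gap Analysis: Proof Sketch of Thm. 1

Fix an episode and drop the index $t$. Define the *width*
$$w_s(p,q)=\max_{G,G'\in\mathcal K}\Big\{|(r_G-r_{G'})(s,p,q)|+\|(P_G-P_{G'})(\cdot\mid s,p,q)\|_1\Big\}. \tag{2}$$
It is a seminorm evaluated at $p\otimes q$, and it is at most $3$. Put $\beta_s=Hw_s$ and
$$\bar\beta_s(p,q)=\sum_a p(a)\beta_s(a,q)+\sum_b q(b)\beta_s(p,b)\le 6H .$$
The *local gap* of $(p,q)$ is
$$\Delta_s(p,q)=\max_aQ^*(s,a,q)-\min_bQ^*(s,p,b)\ge0 .$$

The analysis maintains that pairs with small local gaps are well explored:
$$\mathcal I(\varepsilon):\qquad 7H\bar\beta(z)\le\max\{\varepsilon,\Delta(z)\}\quad\text{for every pair }z.$$
A pair with small $\Delta(z)$ need not be safe, because the opponent can steer toward states that $z$ rarely visits. The following lemma shows that safe pairs nevertheless suffice to maintain the invariant.

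**Lemma 2 (Covering).** Suppose that $\mathcal K$ contains the true model and that $\mathcal I(\varepsilon)$ holds. Let $\Pi$ be the set in Line 1 for tolerance $\varepsilon$. Then $\Pi\ne\emptyset$. Moreover, if $\mathcal I(\varepsilon/2)$ fails, some $\tilde z\in\Pi$ has $c(\tilde z)\ge\varepsilon^2/C$.

The proof is in Appendices A.2 and A.3. We outline it here, ignoring polynomial factors.

A pair $z$ violating $\mathcal I(\varepsilon/2)$ reaches, with some probability $\pi$, a state whose estimation error is about $\varepsilon/\pi$. Reducing this error takes about $\pi^2/\varepsilon^2$ visits. So it is enough to reach the state safely with probability $\pi^2$.

Following $z$ from any intermediate layer can be made to cost at most $\varepsilon/\pi$ against every deviation. We charge this cost in advance, as an artificial bonus on the states that $z$ uses, and we switch the bonus on from the last layer backward. A fixed-point argument finds a setting of the switch at which an equilibrium of the charged game collects total bonus $\varepsilon$. This equilibrium is safe, and it meets the charged states with probability at least about $\pi$. We follow it to a meeting layer and then follow $z$, which loses at most one more factor of $\pi$.

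Appendix A.4 deduces Theorem 1 from the two lemmas.

## 4 Hidden Actions: Algorithm and Analysis

**Algorithm description.** Both players know $z_t$ even when they do not see the sampled actions. They can therefore regress the outcomes at $s$ on the feature $\phi=\mu_s\otimes\nu_s\in\mathbb R^{AB}$.

At $s$, a model consists of at most $2S$ vectors $\theta^j\in[0,1]^{AB}$, one for the reward and one for each next state. The corresponding responses $y^j$ are the realized reward and the next-state indicators. After $n$ visits to $s$, set
$$\Sigma_n=I+\sum_{i\le n}\phi_i\phi_i^\top,\qquad \hat\theta^j_n=\Sigma_n^{-1}\sum_{i\le n}\phi_iy^j_i .$$
Let $\mathcal K_t$ consist of the models with $\|\theta^j-\hat\theta_n^j\|_{\Sigma_n}\le2\sqrt{AB\,\iota_n}$ for all $s$, all $j$, and all $n\ge 0$ reached before episode $t$. Run Algorithm 1 with these sets, replacing the uncertainty (1) by the width (2). That is, take $c_s=w_s$.

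**Lemma 3.** With probability at least $1-\delta$, for all $t$:

1. the true model belongs to $\mathcal K_t$;
2. $c_t^G(z)\le4Hc_t(z)$ for all pairs $z$ and all $G\in\mathcal K_t$;
3. $\sum_{i\le t}c_i(z_i)=O(S^{3/2}AB\,\iota_t\sqrt{Ht})$.

**Lemma 4.** Lemma 2 also holds for these confidence sets, with $c_s=w_s$.

These lemmas give our second main result.

**Theorem 2.** With hidden actions, with probability at least $1-\delta$, the modified algorithm satisfies
$$\mathrm{Gap}(z_t)=O\big(H^4S^{9/2}m^3\sqrt{\iota_t}\;t^{-1/4}\big)\qquad\text{for all }t\ge1 .$$

Call an algorithm *public* if its policies depend only on past states, past rewards and a shared random seed. The algorithm of Theorem 2 is public. The next statement adapts the two-by-two construction of Fiegel et al. (2025) to our criterion.

**Proposition 3.** Fix $D>0$. Suppose that in every two-by-two matrix game, with probability at least $3/4$, an algorithm has $\mathrm{Gap}(z_t)\le Dt^{-\alpha}$ for all $t$. Then $\alpha\le1/2$. If the algorithm is public, then $\alpha\le1/4$.

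All proofs for this section are in Appendix B.

## 5 Discussion and Future Directions

Markov policies that stay close to equilibrium can do all the exploration that a zero-sum Markov game requires. Arbitrary dynamics cost a polynomial factor and leave the exponent of $t$ unchanged.

The results have several limits. Line 2 of Algorithm 1 is a nonconvex program, and we do not know a polynomial-time substitute. The guarantees concern self-play and the duality gap, and the policies need not converge to a single point. Finally, Proposition 3 does not rule out a rate faster than $t^{-1/4}$ for hidden-action algorithms in which each player also uses its own realized actions.

## A Appendix for Section 3

### A.1 Proof of Lemma 1

We use the facts collected in Appendix C.

*Part 1.* Fix a cell and a count $n$. By Hoeffding's inequality, the squared reward error is at most $\iota_n/(2n)$, except with probability $2e^{-\iota_n}$. By Fact 1, the transition term of $\varrho_x^2$ is at most
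$$\frac{S\log(n+1)+\iota_n}{n}\le\frac{3S\iota_n}{2n},$$
except with probability $e^{-\iota_n}$. Summed over cells and counts, the failure probabilities total at most $\delta/2$.

*Part 2.* Let $J(s)\in[0,3H]$ be the expected remaining uncertainty of $z$ from $s$ in the model $G$. Write $\varrho_x$ for the distance between $G$ and the true model. The Euclidean triangle inequality gives $\sqrt{P_GJ(x)}\le\sqrt{PJ(x)}+\sqrt{3H}\,\varrho_x$. Hence
$$P_GJ(x)\le(1+1/H)PJ(x)+3H(1+H)\varrho_x^2 .$$
It follows that
$$J(s)\le7H^2c_s(\mu_s,\nu_s)+(1+1/H)PJ(s,\mu_s,\nu_s).$$
Unrolling gives $J(s_1)\le7eH^2c(z)\le20H^2c(z)$.

*Part 3.* A cell is visited at most once per episode. After $n\ge1$ visits, its squared diameter in (1) is at most $8S\iota_n/n$. The squared diameters of the cells visited in the first $t$ episodes therefore sum to $O(S^2AB\iota_t^2)$. The conditional mean of the contribution of episode $i$ is $c_i(z_i)$. Apply Fact 3 with range $3H$. ∎

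### A.2 Supporting Lemmas

Assume the hypotheses of Lemma 2. Define the operators
$$T_s^+(V,q)=\max_a\{(r+PV)(s,a,q)+\beta_s(a,q)\},$$
$$T_s^-(V,p)=\min_b\{(r+PV)(s,p,b)-\beta_s(p,b)\}.$$
Both are monotone in $V$ and commute with adding constants to $V$. The first is convex in $q$, and the second is concave in $p$.

For a pair $z$, define $V_z^+(s)=T_s^+(V_z^+,\nu_s)$ and $V_z^-(s)=T_s^-(V_z^-,\mu_s)$. For $G\in\mathcal K$ and $0\le V\le H$, the backups $r_G+P_GV$ and $r+PV$ differ by at most $\beta_s$. By backward induction, $V_z^+$ and $V_z^-$ bound the two best-response values in $G$. Thus
$$\mathrm{Gap}_G(z)\le V_z^+(s_1)-V_z^-(s_1)\qquad\text{for all }G\in\mathcal K. \tag{3}$$

Let
$$\overline V(s)=\min_qT_s^+(\overline V,q),\qquad \underline V(s)=\max_pT_s^-(\underline V,p),$$
with optimizers $\overline q_s$ and $\underline p_s$. Then $\underline V\le V^*\le\overline V$.

The *loss* of $q$ at $s$ is $T_s^+(\overline V,q)-\overline V(s)$. The loss of $p$ is $\underline V(s)-T_s^-(\underline V,p)$. Losses are convex and vanish at $\overline q_s$ and $\underline p_s$. They lie in $[0,4H^2]$, because $\beta_s\le3H$.

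To localize the invariant, define
$$U(s)=\max_{p,q}\{7H\bar\beta_s(p,q)-\Delta_s(p,q)+PU(s,p,q)\}. \tag{4}$$
Choosing an equilibrium of $Q^*(s,\cdot,\cdot)$ shows that $U\ge0$. By dynamic programming and $\mathcal I(\varepsilon)$,
$$U(s_1)=\max_z\{7H\bar\beta(z)-\Delta(z)\}\le\varepsilon .$$
Unrolling (4) along any pair $z$ up to the layer of $s$ gives
$$d^z(s)U(s)\le\varepsilon+\Delta(z). \tag{5}$$

In the next four lemmas the state $s$ is fixed, and we omit it from $Q^*$ and $P$.

**Lemma 5.** Let $F^+(a,q)$ and $F^-(p,b)$ be continuous and nonnegative, and set
$$\bar F(p,q)=\sum_ap(a)F^+(a,q)+\sum_bq(b)F^-(p,b).$$
Suppose that $\kappa\bar F\le u+\Delta_s$ everywhere, for some $\kappa>1$. Then some $(p,q)$ satisfies
$$\Gamma:=\max_a\{Q^*(a,q)+F^+(a,q)\}-\min_b\{Q^*(p,b)-F^-(p,b)\}\le\frac u{\kappa-1}.$$
Both the maximum and the minimum are within $\Gamma$ of $V^*(s)$.

*Proof.* Kakutani's theorem gives $(p,q)$ with $p$ supported on the maximizers and $q$ supported on the minimizers. Then $\Gamma=\bar F(p,q)$. Nonnegativity of $F^\pm$ gives $\Delta_s(p,q)\le\Gamma$, so $\kappa\Gamma\le u+\Gamma$. Finally, the maximum is at least $V^*(s)$ and the minimum is at most $V^*(s)$. ∎

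From now on, take
$$F^+=\beta_s+P(\overline V-V^*),\qquad F^-=\beta_s+P(V^*-\underline V),\qquad W=\overline V-\underline V .$$
Then $\bar F=\bar\beta_s+PW$ and $\Gamma=T_s^+(\overline V,q)-T_s^-(\underline V,p)$.

**Lemma 6.** At every state, $6HW(s)\le U(s)$ and $6H\bar F\le U(s)+\Delta_s$.

*Proof.* We show by backward induction that $(6H+h-1)W\le U$ on layer $h$. This is trivial at the terminal state. For $s\in\mathcal S_h$, the induction hypothesis and (4) give
$$(6H+h)\bar F\le7H\bar\beta_s+PU\le U(s)+\Delta_s .$$
Lemma 5 then gives $W(s)\le\Gamma\le U(s)/(6H+h-1)$. ∎

The next lemma shows that a small correction makes a local near-equilibrium robust to the estimation error.

**Lemma 7.** For any mixed actions $(\mu,\nu)$ at $s$, there exist $(p,q)$ with the following property. For every $\xi\in[0,1-\frac1{2H}]$, both
$$p_\xi=(1-\xi)p+\xi\mu\qquad\text{and}\qquad q_\xi=(1-\xi)q+\xi\nu$$
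have loss at most $2U(s)+\Delta_s(\mu,\nu)$.

*Proof.* Write $\Delta_0=\Delta_s(\mu,\nu)$. Define
$$N^+(a,q)=F^+(a,q)+2HF^+(a,\nu),\qquad N^-(p,b)=F^-(p,b)+2HF^-(\mu,b).$$
Then $\bar N(p,q)\le\bar F(p,q)+2H\bar F(p,\nu)+2H\bar F(\mu,q)$. Also $\Delta_s(p,\nu)+\Delta_s(\mu,q)=\Delta_s(p,q)+\Delta_0$. Lemma 6 therefore gives
$$6H\bar N\le(4H+1)U(s)+(2H+1)\Delta_s+2H\Delta_0\le3H\big(2U(s)+\Delta_0+\Delta_s\big).$$
Apply Lemma 5 to $N^\pm$ with $\kappa=2$. It yields $(p,q)$ with $\Gamma\le2U(s)+\Delta_0$.

The function $F^+(a,\cdot)$ is convex, and $\xi\le2H(1-\xi)$. So for every $a$,
$$\begin{aligned}Q^*(a,q_\xi)+F^+(a,q_\xi)&\le(1-\xi)\{Q^*(a,q)+N^+(a,q)\}+\xi Q^*(a,\nu)\\&\le V^*(s)+(1-\xi)\Gamma+\xi\Delta_0 .\end{aligned}$$
Since $V^*\le\overline V$, this bounds the loss of $q_\xi$. The argument for $p_\xi$ is symmetric. ∎

**Lemma 8.** Let $(\mu,\nu)$ be mixed actions at $s$. Let $E\ge2U(s)+\Delta_s(\mu,\nu)$ and $\gamma=\bar\beta_s(\mu,\nu)$. For every $\sigma\in[0,1]$, there are mixed actions $(p',q')$, each of loss at most $\sigma E$, with
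$$c_s(p',q')\ge\frac{\sigma^2\gamma^2}{144H^3}.$$

*Proof.* In the notation of Lemma 7, take
$$p'=(1-\sigma)\underline p_s+\sigma p_{1/2},\qquad q'=(1-\sigma)\overline q_s+\sigma q_{1/2}.$$
The losses are at most $\sigma E$ by convexity. Since $p'\ge\sigma\mu/2$ and $q'\ge\sigma\nu/2$, we have $c_s(p',q')\ge\sigma^2c_s(\mu,\nu)/4$.

By Cauchy–Schwarz, $\|P-P'\|_1\le2\|\sqrt P-\sqrt{P'}\|_2$, so $w_s(a,b)\le3\sqrt{c_s(a,b)}$. Convexity of $w_s$ in each argument and Jensen's inequality give $\gamma\le6H\sqrt{c_s(\mu,\nu)}$. The claim follows. ∎

### A.3 Proof of Lemma 2

By (3) and Lemma 6, the pair $(\underline p,\overline q)$ has gap at most $W(s_1)\le\varepsilon$ in every $G\in\mathcal K$. So $\Pi\neq\emptyset$.

Now suppose that $z=(\mu,\nu)$ violates $\mathcal I(\varepsilon/2)$. Since it satisfies $\mathcal I(\varepsilon)$, we have $\Delta(z)\le\varepsilon$ and $\bar\beta(z)>\varepsilon/(14H)$.

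**Step 1: a target and a route.** Choose a state $s^*$ for which $\pi=d^z(s^*)$ and $\gamma=\bar\beta_{s^*}(\mu_{s^*},\nu_{s^*})$ satisfy $\pi\gamma\ge\varepsilon/(14HS)$. Let $h^*$ be its layer and put $\rho=\pi/S$. Then
$$\rho\gamma\ge\frac{\varepsilon}{14HS^2}. \tag{6}$$

Weight each state path from $s_1$ to $s^*$ by its probability under $z$. The total weight is $\pi$. While some remaining state carries remaining weight less than $\rho$, delete it and all paths through it. Less than $S\rho=\pi$ is deleted in total, so some path survives.

Let $R$ be the set of remaining states. It contains $s_1$ and $s^*$, and all its members other than $s^*$ lie before layer $h^*$. For $s\in R$, let $u(s)$ be the probability that $z$, started at $s$, reaches $s^*$ without leaving $R$. By construction,
$$d^z(s)\,u(s)\ge\rho\qquad\text{for all }s\in R. \tag{7}$$
In particular, both factors are at least $\rho$. Set $E=5\varepsilon/\rho$. By (5) and $\Delta(z)\le\varepsilon$,
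$$2U(s)+\Delta_s(\mu_s,\nu_s)\le E\qquad\text{for all }s\in R. \tag{8}$$

**Step 2: an equilibrium that pays for the route.** For $x\in[0,H]$ and $s\in\mathcal S_h$, define
$$\chi_x(s)=\mathbf 1\{s\in R\}\min\{1,(x-H+h)_+\},\qquad\tau_x(s)=\frac{\varepsilon}{2H}+HE\,\chi_x(s).$$
If $\chi_x$ is positive somewhere in layer $k$, it equals $1$ at all states of $R$ in later layers.

Given a pair $y=(p,q)$ and a number $x$, define by backward recursion
$$g_s^+(a)=(r+PY^+)(s,a,q_s)+\beta_s(a,q_s),\qquad Y^+(s)=\langle p_s,g_s^+\rangle+A\tau_x(s),$$
$$g_s^-(b)=(r+PY^-)(s,p_s,b)-\beta_s(p_s,b),\qquad Y^-(s)=\langle q_s,g_s^-\rangle-B\tau_x(s).$$
Map $(y,x)$ to a new point by making three replacements simultaneously.

- Replace $p_s$ by the maximizer of $\langle p,g_s^+\rangle+\tau_x(s)\sum_a\log p(a)$.
- Replace $q_s$ by the minimizer of $\langle q,g_s^-\rangle-\tau_x(s)\sum_b\log q(b)$.
- Replace $x$ by the projection of $x+\varepsilon-\sum_sd^y(s)\tau_x(s)$ onto $[0,H]$.

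Since $\tau_x\ge\varepsilon/(2H)>0$, the optimizers are unique and interior, and the map is continuous. Brouwer's theorem gives a fixed point $(y,x)$. We now drop the subscript $x$.

The sum $\sum_sd^y(s)\tau(s)$ equals $\varepsilon/2$ if $x=0$. It exceeds $\varepsilon$ if $x=H$, because then $\chi(s_1)=1$. So neither endpoint is fixed, and
$$\sum_sd^y(s)\tau(s)=\varepsilon. \tag{9}$$
The first-order conditions, with multipliers identified by averaging over $p_s$ and $q_s$, read
$$g_s^+(a)+\frac{\tau(s)}{p_s(a)}=Y^+(s),\qquad g_s^-(b)-\frac{\tau(s)}{q_s(b)}=Y^-(s)\qquad\text{for all }a,b. \tag{10}$$
By (10) and backward induction,
$$\begin{aligned}Y^+(s)&\ge T_s^+(Y^+,q_s)+\tau(s)\ge\overline V(s)+\tau(s),\\ Y^-(s)&\le T_s^-(Y^-,p_s)-\tau(s)\le\underline V(s)-\tau(s).\end{aligned} \tag{11}$$
In particular, $g_s^+(a)\ge Q^*(s,a,q_s)$ and $g_s^-(b)\le Q^*(s,p_s,b)$.

Let $L=Y^+-Y^-$. The last two inequalities and (10) give $\Delta_s(p_s,q_s)\le L(s)$. The definitions give
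$$L(s)=\bar\beta_s(p_s,q_s)+m\tau(s)+PL(s,p_s,q_s).$$
Hence $L(s_1)=\bar\beta(y)+m\varepsilon$, and $\sum_{s\in\mathcal S_h}d^y(s)L(s)\le L(s_1)$ for each $h$. It follows that $\Delta(y)\le HL(s_1)$. The invariant $\mathcal I(\varepsilon)$ then yields $\bar\beta(y)\le L(s_1)/7$, so
$$L(s_1)\le\tfrac76m\varepsilon. \tag{12}$$

Averaging (10) over $\mu_s$ and $\nu_s$ instead gives
$$\begin{aligned}\tau(s)\Big(\sum_a\frac{\mu_s(a)}{p_s(a)}+\sum_b\frac{\nu_s(b)}{q_s(b)}\Big)&\le L(s)-Q^*(s,\mu_s,q_s)+Q^*(s,p_s,\nu_s)\\&\le L(s)+\Delta_s(\mu_s,\nu_s).\end{aligned} \tag{13}$$

**Step 3: splicing.** By (9), $\sum_sd^y(s)HE\chi(s)=\varepsilon/2$. Choose $s^\circ\in R$ whose visiting probability $d=d^y(s^\circ)$ satisfies
$$d\,HE\,\chi(s^\circ)\ge\frac\varepsilon{2S},\qquad\text{that is,}\qquad d\,\chi(s^\circ)\ge\frac{\rho}{10HS}. \tag{14}$$
Let $k$ be its layer. Put $j=\min\{k+1,h^*\}$ and $\sigma=\chi(s^*)$. Define a pair $\tilde z$ backward through the layers, as follows.

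- At $s^*$, use the mixed actions of Lemma 8 for $(\mu_{s^*},\nu_{s^*})$, $E$ and $\sigma$.
- At the other states of $R$ in layers $\ge j$, use the mixed actions of Lemma 7 for $(\mu_s,\nu_s)$, with $\xi=1-\frac1{2H}$.
- At the remaining states in layers $\ge j$, use a maximizer of $T_s^-(V_{\tilde z}^-,\cdot)$ and a minimizer of $T_s^+(V_{\tilde z}^+,\cdot)$.
- In layers $<j$, use $y$.

**Step 4: $\tilde z$ is certified.** We claim that for $s\in\mathcal S_h$ with $h\ge j$,
$$V_{\tilde z}^+(s)\le\overline V(s)+(H+1-h)E\qquad\text{and}\qquad V_{\tilde z}^+(s)\le Y^+(s). \tag{15}$$
After layer $h^*$ we have $V^+_{\tilde z}=\overline V$, so both bounds hold. We continue by backward induction, in three cases.

- At $s^*$, the value is at most $\overline V(s^*)+\sigma E$. Since $\sigma E\le\tau(s^*)$, both bounds follow using (11).
- At another state of $R$, the loss is at most $E$ by (8). Together with the first bound for the next layer, this gives the first bound. Here $\chi(s)=1$, so $\tau(s)\ge HE$. The second bound therefore follows from the first and (11).
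- At a state outside $R$, compare the chosen minimizer with $\overline q_s$ to get the first bound. Compare it with $q_s$ and use (11) to get the second.

In layers $<j$, induction and (11) give $V^+_{\tilde z}(s)\le T_s^+(Y^+,q_s)\le Y^+(s)$. Symmetrically, $V^-_{\tilde z}\ge Y^-$ everywhere. By (3) and (12), $\tilde z\in\Pi$.

**Step 5: $\tilde z$ is informative.** We show that
$$d^{\tilde z}(s^*)\,\sigma^2\ge\frac{\rho^2}{640HS^3m^2}. \tag{16}$$

If $k=h^*$, then $s^\circ=s^*$. The left side is $d\sigma^2\ge(d\sigma)^2$, so (16) follows from (14) and $H\le S$.

If $k<h^*$, then $\sigma=1$. Put $d_0=d^z(s^\circ)$. We have
$$d\,\tau(s^\circ)\ge\frac{\varepsilon}{2S},\qquad d\,L(s^\circ)\le\tfrac76m\varepsilon,\qquad\Delta_{s^\circ}(\mu_{s^\circ},\nu_{s^\circ})\le\frac{\varepsilon}{d_0}.$$
By (13), every ratio $\mu_{s^\circ}(a)/p_{s^\circ}(a)$ and $\nu_{s^\circ}(b)/q_{s^\circ}(b)$ is at most
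$$2S\Big(\tfrac76m+\frac d{d_0}\Big)\le4Sm\max\Big\{1,\frac d{d_0}\Big\}=:\frac1\lambda .$$
So at $s^\circ$, each joint action has at least $\lambda^2$ times its probability under $z$. At each later state of $R$ before $s^*$, the corresponding factor is $(1-\frac1{2H})^2$. Since $(1-\frac1{2H})^{2H}\ge\frac14$,
$$d^{\tilde z}(s^*)\ge\frac{d\lambda^2u(s^\circ)}4=\frac{\min\{d\,u(s^\circ),\ d_0^2u(s^\circ)/d\}}{64S^2m^2}.$$
By (7) and (14), the first term in the minimum is at least $\rho^2/(10HS)$. By (7) and $d\le 1$, the second is at least $\rho^2$. This proves (16).

Finally, Lemma 8, (16) and (6) give
$$c(\tilde z)\ge\frac{\rho^2\gamma^2}{640\cdot144\,H^4S^3m^2}\ge\frac{\varepsilon^2}{640\cdot144\cdot196\,H^6S^7m^2}\ge\frac{\varepsilon^2}C .\qquad∎$$

### A.4 Proof of Theorem 1

Work on the event of Lemma 1. We show by induction that $\mathcal I(\varepsilon_t)$ holds in every episode $t$.

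It holds for $t=1$, since $7H\bar\beta(z)\le42H^3$. Shrinking the confidence set decreases $\bar\beta$ and leaves $\Delta$ unchanged, so it preserves the invariant. If episode $t$ halves the tolerance, then $c_t(z)<\varepsilon_t^2/C$ for all $z\in\Pi_t$, because the true model is in $\mathcal K_t$. Lemma 2 then implies $\mathcal I(\varepsilon_t/2)$. This completes the induction.

By Lemma 2, $\Pi_t$ is never empty. Hence $\mathrm{Gap}(z_t)\le2m\varepsilon_t$ for all $t$.

If at least half of the first $t-1$ episodes halve the tolerance, then $\varepsilon_t\le42H^32^{-(t-1)/2}$, and the claimed bound holds. Otherwise,
$$\frac{t-1}2\cdot\frac{\varepsilon_t^2}C\le\sum_{i<t}c_i^{G_i}(z_i). \tag{17}$$
By Lemma 1, the right side is $O(H^2S^2AB\iota_t^2)$. Substituting $C$ and using $AB\le m^2$ gives $\varepsilon_t=O(H^4S^{9/2}m^2\iota_t/\sqrt t)$. ∎

## B Appendix for Section 4

### B.1 Proof of Lemma 3

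*Part 1.* At each visit to $s$, the actions are sampled afresh and independently. So the response $y^j\in[0,1]$ has conditional mean $\langle\theta^j,\phi\rangle$. Apply Fact 2 in dimension $AB$, with $\delta'=\delta/(4S^2)$, to each of the at most $2S^2$ regressions. The resulting radius is at most $2\sqrt{AB\iota_n}$. The total failure probability is at most $\delta/2$.

*Part 2.* Let $J$ be as in Appendix A.1. Then $(P_G-P)J\le3Hw_s$. Since $c_s=w_s$, we get
$$J(s)\le4Hc_s(\mu_s,\nu_s)+PJ(s,\mu_s,\nu_s).$$
Unrolling proves the claim.

*Part 3.* After $n$ visits to $s$,
$$w_s(p,q)\le8S\sqrt{AB\iota_n}\,\|p\otimes q\|_{\Sigma_n^{-1}}.$$
By Fact 2, the squares of these norms over the $Ht$ visits of the first $t$ episodes sum to at most $SAB\iota_t$. By Cauchy–Schwarz, the realized widths sum to $O(S^{3/2}AB\iota_t\sqrt{Ht})$. Apply Fact 3 with range $3H$. ∎

### B.2 Proof of Lemma 4

The proof of Lemma 2 uses the particular form of $\mathcal K$ and $c$ only through Lemma 8. So it suffices to prove Lemma 8 for $c_s=w_s$.

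One of the two sums defining $\gamma$ is at least $\gamma/2$. By symmetry, assume that $w_s(a,\nu)\ge\gamma/(2H)$ for some action $a$. By (4), $\gamma\le E$.

Take $q_0$ and $q_{1/2}$ from Lemma 7, and set $\zeta=\sigma\gamma/(6H^2)\le1$. Let $e_a$ be the point mass at $a$, and define
$$p'=(1-\zeta)\underline p_s+\zeta e_a,\qquad q'=(1-\sigma)\overline q_s+\sigma q_0,\qquad q''=(1-\sigma)\overline q_s+\sigma q_{1/2}.$$
The loss of $p'$ is at most $4H^2\zeta\le\sigma E$. The losses of $\underline p_s$, $\overline q_s$, $q'$ and $q''$ are also at most $\sigma E$. Moreover,
$$\zeta e_a=p'-(1-\zeta)\underline p_s,\qquad\sigma\nu=2q''-q'-(1-\sigma)\overline q_s .$$
Thus $\zeta\sigma\,e_a\otimes\nu$ is a linear combination of six products of these strategies, and the absolute coefficients sum to at most $8$. Since $w_s$ is a seminorm of the product, one of the six has width at least
$$\frac{\zeta\sigma\,w_s(a,\nu)}8\ge\frac{\sigma^2\gamma^2}{96H^3}.\qquad∎$$

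### B.3 Proof of Theorem 2

Repeat Appendix A.4 with Lemmas 3 and 4. The right side of (17) is now $O(H^{3/2}S^{3/2}AB\iota_t\sqrt t)$. Hence
$$\varepsilon_t^2=O\big(H^{15/2}S^{17/2}m^4\iota_t/\sqrt t\big),$$
and the theorem follows from $\mathrm{Gap}(z_t)\le2m\varepsilon_t$. ∎

### B.4 Proof of Proposition 3

Let the actions be $a,b\in\{\pm1\}$. For $\theta\in[0,\frac12]$, let the reward be Bernoulli with mean $\frac12+\frac14(a-\theta)b\in[\frac18,\frac78]$. Mixed actions with means $x$ and $y$ have gap
$$\tfrac14\big(|y|-\theta y+|x-\theta|\big)\ge\tfrac18|y|+\tfrac14|x-\theta| .$$
For large $T$, compare $\theta=0$ with $\theta=\theta_T:=9DT^{-\alpha}$. The two events
$$\mathcal E_\theta=\{|y_t|\le8Dt^{-\alpha}\text{ for all }t\le T,\ \text{ and }\ |x_T-\theta|\le4DT^{-\alpha}\}$$
are disjoint. Each has probability at least $3/4$ in its own game. So any record that determines them has laws at total variation distance at least $1/2$ under the two games.

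For Bernoulli means in $[\frac18,\frac78]$, the KL divergence is at most ten times their squared difference. The full record of $T$ episodes therefore has divergence at most $T\theta_T^2$. This tends to zero if $\alpha>1/2$, contradicting Pinsker's inequality.

For a public algorithm, record only the seed and the rewards. Stop just before the first episode with $|y_t|>8Dt^{-\alpha}$, or after episode $T$. This record determines both events. In episode $t$, the conditional reward means differ by $\theta_T|y_t|/4$. The divergence is therefore at most $64D^2\theta_T^2\sum_{t\le T}t^{-2\alpha}$, which tends to zero if $\alpha>1/4$. ∎

## C Standard Technical Facts

**Fact 1** (Cover and Thomas, 2006, Theorem 11.2.1). The empirical law $\widehat P$ of $n$ independent draws from a law $P$ on at most $S$ points satisfies
$$\Pr\{\mathrm{KL}(\widehat P\|P)>v\}\le(n+1)^Se^{-nv}.$$
We combine this with the standard inequality $\|\sqrt{\widehat P}-\sqrt P\|_2^2\le\mathrm{KL}(\widehat P\|P)$.

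**Fact 2** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). Let $\phi_i\in\mathbb R^D$ be predictable with $\|\phi_i\|_2\le1$. Let $y_i\in[0,1]$ have conditional mean $\langle\theta,\phi_i\rangle$, and define $\Sigma_n$ and $\hat\theta_n$ as in Section 4. With probability at least $1-\delta'$, for all $n$,
$$\|\hat\theta_n-\theta\|_{\Sigma_n}\le\tfrac12\sqrt{D\log(n+1)+2\log(1/\delta')}+\|\theta\|_2 .$$
Moreover, deterministically, $\sum_{i\le n}\|\phi_i\|^2_{\Sigma_{i-1}^{-1}}\le2D\log(n+1)$.

**Fact 3.** Let $X_i\in[0,M]$ be adapted, with conditional means $\bar X_i$. With probability at least $1-\delta/2$, for all $t$,
$$\sum_{i\le t}\bar X_i\le2\sum_{i\le t}X_i+2M\log(2/\delta).$$

*Proof.* Since $e^{-v}\le1-v/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}(\bar X_i/2-X_i)/M\big)$ is a nonnegative supermartingale. Apply Ville's inequality. ∎
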